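# CONVERSE EXISTENCE THEOREMS FOR SEGMENTWISE VECTOR VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Kang introduced a vector variational inequality which must hold along an initial piece of every feasible segment issuing from the solution. We ask which single-valued mappings make this problem solvable on every compact convex set. For an analytic mapping $T$ and a constant ordering cone, all finite direct sums of $T$ have this property if and only if some scalarization of $T$ is monotone or potential. If there are $m$ criteria, and at one point the derivative of every scalarization has more than $6m^3$ negative squares, then all constant perturbations of $T$ itself have the property if and only if some scalarization is potential. For one criterion we classify the affine mappings, and give further characterizations for analytic mappings.

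*2020 Mathematics Subject Classification.* 47H05, 49J40, 90C29.

*Key words and phrases.* Vector variational inequality, local Minty solution, scalarization, generalized monotonicity, potential mapping.

## 1. INTRODUCTION

Throughout, $X$ and $Y$ are real Banach spaces, $\Omega\subset X$ is nonempty, open and convex, and $T:\Omega\to L(X,Y)$ is norm continuous. We order $Y$ by a closed convex cone $C\ne Y$ with nonempty interior, and write $C^*$ for its dual cone. A *scalarization* of $T$ is a mapping $\lambda T:\Omega\to X^*$ with $\lambda\in C^*\setminus\{0\}$. When $Y=\mathbb R$, we take $C=[0,\infty)$.

For a nonempty convex set $K\subset\Omega$, the following problem goes back to Giannessi [7].

**(VVIP).** Find $y\in K$ such that $\langle T(y),x-y\rangle\notin-\operatorname{int}C$ for all $x\in K$.

Konnov & Yao [13] and Lin, Yang & Yao [16] solved set-valued versions under pseudomonotonicity assumptions. Lee & Kang [14] sought to weaken those assumptions, and introduced a stronger problem. For a single-valued mapping and a constant cone, it reads as follows.

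**(LVVIP).** Find $y\in K$ such that for each $x\in K$ there is $\varepsilon>0$ with
$$\langle T(y+t(x-y)),x-y\rangle\notin-\operatorname{int}C\qquad(0\le t\le\varepsilon).$$

On a compact convex set, (VVIP) always has a solution, by the theorem of Browder [3] applied to any scalarization. The problem (LVVIP) adds a stability requirement and may have none. For $Y=\mathbb R$, its solutions are the neutrally stable states, in the sense of Maynard Smith [17], for the payoff $-T$. We call $T$ **L-solvable** if (LVVIP) has a solution on every nonempty norm compact convex subset of $\Omega$.

The closest earlier results are scalar. John [10] proved that the global Minty inequality is solvable on all compact convex subsets exactly when the mapping is properly quasimonotone. Aussel & Hadjisavvas [1] obtained local Minty solutions from quasimonotonicity. For recent sufficient conditions for Minty solutions, see Khanh & Lara [11]. In game theory, two standard sources of stability are potentials and monotonicity, see Sandholm [19] and Hofbauer & Sandholm [9].

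In this paper, we prove that these two sources are necessary, in the following senses. Let $T$ be analytic.

- All finite direct sums of $T$ are L-solvable if and only if some scalarization is monotone or potential (Theorem 4.1). Thus every sufficient condition on analytic mappings that is preserved by direct sums reduces to one of two scalar conditions.
- Let $\dim Y=m$, and suppose that at one point the derivative of every scalarization has more than $6m^3$ negative squares. Then all constant perturbations of $T$ are L-solvable if and only if some scalarization is potential (Theorem 4.2). The threshold must grow at least linearly in $m$. We do not determine its best value.

Next, we treat one criterion. There a third class of mappings appears, of rank at most two and governed by a reverse Schwarz inequality (Theorems 4.4 and 4.5). Under nonvanishing and rank assumptions we also treat moving half-spaces (Theorem 4.6). For general moving cones, Example 4.7 shows that the hypotheses of [14] do not suffice for the segmentwise problem.

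## 2. SOME CLASSES OF MAPPINGS

Where $T$ is differentiable, we write $DT(x)(h,k)=\langle T'(x)h,k\rangle$. Analytic means real analytic. An *ellipse* is an affine image of the closed unit disc $\Delta\subset\mathbb R^2$, and $J(p_1,p_2)=(-p_2,p_1)$.

**Definition 2.1.** Let $S:\Omega\to X^*$ be continuous.

(1) $S$ is *monotone* if $\langle S(x)-S(y),x-y\rangle\ge0$ for all $x,y$. It is *pseudomonotone* if $\langle S(y),x-y\rangle\ge0$ implies $\langle S(x),x-y\rangle\ge0$.

(2) $S$ is *potential* if $S=f'$ for some $f:\Omega\to\mathbb R$. For $S$ of class $C^1$, this means that every $DS(x)$ is symmetric.

(3) A nowhere zero $C^1$ mapping $S$ is *integrable* if every $DS(x)$ is symmetric on $\ker S(x)$. This is the Frobenius condition $S\wedge dS=0$.

**Definition 2.2.** (1) $T$ is *nonoscillating* if, for all $\lambda\in C^*$, $x\in\Omega$ and $d\in X$, the function $t\mapsto\langle\lambda T(x+td),d\rangle$ does not change sign on some interval $(0,\varepsilon)$. Analytic mappings and piecewise affine mappings are nonoscillating.

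(2) The *direct sum* $T^{(N)}:\Omega^N\to L(X^N,Y)$ is given by
$$\langle T^{(N)}(x_1,\dots,x_N),(h_1,\dots,h_N)\rangle=\sum_i\langle T(x_i),h_i\rangle .$$

**Definition 2.3.** Let $A$ be a real bilinear form, not necessarily symmetric.

(1) Its *negative index*, or number of negative squares, is the supremum of the dimensions of subspaces on which $A(h,h)<0$ for $h\neq0$. If the index is zero, $A$ is *positive semidefinite*.

(2) $A$ satisfies the *reverse Schwarz inequality* if
$$A(d,d)A(e,e)\le A(d,e)A(e,d)\quad\text{whenever }A(d,d)<0.\tag{RS}$$

(3) A two-dimensional subspace is *twisted* if the restriction of $A$ to it has positive determinant, is not symmetric, and is not positive semidefinite.

We often use the following form of the separation theorem. If a convex set $Q\subset Y$ misses $-\operatorname{int}C$, then some $\lambda\in C^*\setminus\{0\}$ is nonnegative on $Q$.

**Lemma 2.4.** *If some scalarization of $T$ is pseudomonotone, then $T$ is L-solvable. The same holds if $T$ is nonoscillating and some scalarization is potential.*

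*Proof.* It suffices to solve (LVVIP) for the scalarization $\lambda T$. In the first case, any solution of (VVIP) for $\lambda T$ will do. In the second, let $y$ minimize the potential on $K$. Along a feasible segment from $y$, the derivative of the potential is initially of one sign. By minimality it is initially nonnegative. □

## 3. OBSTRUCTION LEMMAS

**Lemma 3.1.** *Let $\varphi:\Delta\to X$ be of class $C^1$ and affine near $0$, with $K=\operatorname{co}\varphi(\Delta)\subset\Omega$. Suppose that*

(a) *every solution of (VVIP) on $K$ lies in $\varphi(\Delta)$;*

(b) *$\langle T(\varphi(p)),\varphi'(p)p\rangle\in-\operatorname{int}C$ for $0<|p|\le1$;*

(c) *$\langle T(\varphi(p)),\varphi'(p)Jp\rangle\in\operatorname{int}C$ for $|p|=1$.*

*Then (LVVIP) has no solution on $K$.*

*Proof.* A solution $y$ also solves (VVIP), so $y=\varphi(p)$ for some $p$. If $0<|p|<1$, move $p$ radially outwards. If $|p|=1$, move it clockwise along the circle. By (b) or (c), we reach $x\in K$ with $\langle T(y),x-y\rangle\in-\operatorname{int}C$. Hence $p=0$. Take $x=\varphi(q)$ with $q\ne0$ small. Then (b) gives $\langle T(y+t(x-y)),x-y\rangle\in-\operatorname{int}C$ for $0<t\le1$, a contradiction. □

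The next lemma uses two results of convex geometry. By Bárány [2], if each of $m+1$ subsets of $\mathbb R^m$ has $0$ in its convex hull, then so does some selection of one point from each. By Tverberg [20], any $(q-1)(d+1)+1$ points of $\mathbb R^d$ can be divided into $q$ groups whose convex hulls have a common point. Our use of the latter follows Knill, Laflamme & Viola [12], see also Li & Poon [15].

**Lemma 3.2.** *Let $\dim Y=m$ and let $A:X\times X\to Y$ be bilinear. Suppose that $\lambda A$ has negative index greater than $6m^3$ for every $\lambda\in C^*\setminus\{0\}$. Then there are $c\in\operatorname{int}C$, a subspace $V$ of dimension $m+2$ and an inner product on $V$ such that*
$$A(h,k)=-(h\,|\,k)\,c\qquad(h,k\in V).$$

*Proof.* Write $q(h)=A(h,h)$, and call $h,k$ orthogonal if $A(h,k)=A(k,h)=0$. Orthogonality to one vector imposes at most $2m$ linear conditions.

Let $W$ have codimension at most $6m^3$. Every $\lambda q$ with $\lambda\in C^*\setminus\{0\}$ takes a negative value on $W$. By separation, the convex cone generated by $q(W)$ meets $-\operatorname{int}C$. Carathéodory's theorem then gives $h_1,\dots,h_m\in W$ with $\sum_iq(h_i)\in-\operatorname{int}C$.

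Now let $W$ have codimension at most $4m^3$. Choose successively $m+1$ such tuples $(h_{ji})_{i=1}^m$ in $W$, with vectors in different tuples orthogonal. This needs at most $2m^3$ further conditions. Put $c_j=-\frac1m\sum_iq(h_{ji})\in\operatorname{int}C$. Bárány's theorem, applied to the sets $\{q(h_{ji})+c_j\}_i$, gives indices $i(j)$ and convex weights $t_j$ with
$$q\Big(\sum_j\sqrt{t_j}\,h_{j,i(j)}\Big)=-\sum_jt_jc_j\in-\operatorname{int}C.$$
So $q(W)$ itself meets $-\operatorname{int}C$.

Since $2m\cdot m(m+1)\le4m^3$, we can therefore choose $m(m+1)+1$ mutually orthogonal vectors $k_i$ with $q(k_i)\in-\operatorname{int}C$. Fix $\lambda_0\in C^*\setminus\{0\}$ and rescale so that $\lambda_0q(k_i)=-1$. The points $q(k_i)$ now lie in an affine space of dimension $m-1$. Tverberg's theorem gives disjoint groups $I_1,\dots,I_{m+2}$, and convex weights $s_i$ on each group, such that $\sum_{i\in I_j}s_iq(k_i)=-c$ is independent of $j$. Take the vectors $\sum_{i\in I_j}\sqrt{s_i}\,k_i$ as an orthonormal basis of $V$. □

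**Lemma 3.3.** *Let $\dim X<\infty$ and $\dim Y=m$, and let $T$ be analytic with no potential scalarization. Let $v\in X$, and let $\Sigma$ be the unit sphere of an $(m+1)$-dimensional Euclidean subspace of $X$. Suppose that the curves*
$$\gamma_w(\theta)=v\cos\theta+w\sin\theta\qquad(w\in\Sigma)$$
*lie in $\Omega$. Then for each $\delta>0$ there are $w\in\Sigma$ and a smooth $2\pi$-periodic curve $\Gamma$ in $\Omega$ such that $\|\Gamma-\gamma_w\|_{C^2}<\delta$ and*
$$\Pi(\Gamma):=\int_0^{2\pi}\langle T(\Gamma),\Gamma'\rangle\,d\theta\in\operatorname{int}C.$$

*Proof.* Put $\omega_z(h,k)=DT(z)(h,k)-DT(z)(k,h)$ and $E=\{\lambda\in Y^*:\lambda\omega\equiv0\}$. By hypothesis, $E\cap C^*=\{0\}$. For $\lambda\notin E$, the set
$$Z_\lambda=\{(z,k):\lambda\omega_z(\cdot,k)=0\}$$
is a proper analytic subset of the connected manifold $\Omega\times X$.

Fix distinct $\theta_1,\dots,\theta_{2m+1}\in(0,\pi)$. Choose a linear space $\Xi$ of smooth, even, $2\pi$-periodic maps into $X$ such that
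$$\xi\mapsto(\xi(\theta_j),\xi'(\theta_j))_j$$
is an isomorphism onto $(X\times X)^{2m+1}$. Let $\Xi_0$ be an open ball about $0$ in $\Xi$, so small that its elements have $C^2$ norm less than $\delta/2$ and all curves $\Gamma_{w,\xi}=\gamma_w+\xi$ lie in $\Omega$.

Consider the analytic set of all $(w,\lambda,\xi)\in\Sigma\times(Y^*\setminus E)\times\Xi_0$ such that
$$(\Gamma_{w,\xi}(\theta_j),\Gamma'_{w,\xi}(\theta_j))\in Z_\lambda\quad\text{for all }j.$$
Each fibre over $(w,\lambda)$ has codimension at least $2m+1$ in $\Xi_0$, and the base has dimension $2m$. Hence this set has dimension less than $\dim\Xi$, and its projection to $\Xi_0$ has measure zero. Fix $\xi$ outside that projection.

Since $\xi$ is even, $\Gamma_{-w,\xi}(\theta)=\Gamma_{w,\xi}(-\theta)$. Thus $w\mapsto\Pi(\Gamma_{w,\xi})$ is a continuous odd map from an $m$-sphere to $Y$. By the Borsuk–Ulam theorem, it vanishes at some $w$. Put $\Gamma_0=\Gamma_{w,\xi}$.

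For smooth periodic $\eta$, integration by parts gives
$$\frac d{ds}\Big|_{s=0}\Pi(\Gamma_0+s\eta)=\int_0^{2\pi}\omega_{\Gamma_0}(\eta,\Gamma_0')\,d\theta.$$
These values form a subspace of $Y$. If it missed $\operatorname{int}C$, some $\lambda\in C^*\setminus\{0\}$ would annihilate it. Then $(\Gamma_0(\theta),\Gamma'_0(\theta))\in Z_\lambda$ for every $\theta$, contrary to the choice of $\xi$. So the derivative lies in $\operatorname{int}C$ for some $\eta$. Take $\Gamma=\Gamma_0+s\eta$ with $s>0$ small. □

The last two lemmas concern the scalar case.

**Lemma 3.4.** *Let $Y=\mathbb R$ and let $T$ be of class $C^1$. Suppose that $DT(x)$ has a twisted plane $V\subset\ker T(x)$. Then there is an ellipse in $\Omega$ on which (LVVIP) for $T+B$ has no solution, for all sufficiently small $B\in X^*$.*

*Proof.* Let $A=DT(x)|_V$ and $\omega(h,k)=A(h,k)-A(k,h)$. Write $A(h,k)=\omega(Gh,k)$. Then $\det G>0$ and $\operatorname{tr}G=1$, so the eigenvalues of $G$ have positive real parts. By Lyapunov's theorem, $V$ has an inner product with $(Gh\,|\,h)>0$ for $h\ne0$. Choose an orthonormal basis $v,w$ with $\omega(v,w)>0$, and put $Lp=p_1v+p_2w$. Then
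$$A(Lp,LJp)=\omega(v,w)(GLp\,|\,Lp)>0\qquad(|p|=1).$$

Choose $d\in V$ with $A(d,d)<0$. For small $r>0$, we have $DT(y)(d,d)<0$ on $K=x+rL\Delta$, and $\langle T(x+rLp),LJp\rangle>0$ for $|p|=1$. Both inequalities persist for $T+B$ with $B$ small. The second excludes solutions on the relative boundary. At a relative interior point $y$, choose the sign of $d$ so that $\langle T(y)+B,d\rangle\le0$. Then $\langle T(y+td)+B,d\rangle<0$ for small $t>0$. □

**Lemma 3.5.** *A nonsymmetric real bilinear form $A$ with no twisted plane satisfies (RS). If it is not positive semidefinite, then*
$$A(h,k)=a\,u(h)v(k)+b\,v(h)u(k)\tag{3.1}$$
*for independent linear functionals $u,v$ and numbers $a,b\ge0$, not both zero.*

*Proof.* Write $A=S+R$, with $S$ symmetric and $R\ne0$ skew. A pair violating (RS) can be perturbed so that also $R(d,e)\ne0$, and it then spans a twisted plane. So (RS) holds. Equivalently,
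$$R(d,e)^2\le S(d,e)^2-S(d,d)S(e,e)\quad\text{whenever }S(d,d)<0.\tag{3.2}$$

Suppose that $S(d_0,d_0)<0$. The negative vectors span the space, so (3.2) shows that the radical of $S$ lies in that of $R$. Factor out the radical of $S$. By (3.2), $S$ is now positive definite on the $S$-orthogonal complement of $d_0$.

If the dimension is at least three, restrict to a three-dimensional subspace which contains $d_0$ and on which $R\neq0$. There $S$ has signature $(2,1)$, and we can write $R(h,k)=S(Gh,k)$. Passing to the limit in (3.2), we get $R(d,e)=0$ whenever $S(d,d)=S(d,e)=0$. Thus every null vector is an eigenvector of $G$. The null cone is not contained in finitely many planes, so $G$ is scalar. Then $R$ is symmetric, a contradiction.

Hence the dimension is two. We may write $S=u\otimes v+v\otimes u$ and $R=\rho(u\otimes v-v\otimes u)$, and (3.2) gives $|\rho|\le1$. □

## 4. CHARACTERIZATIONS OF SOLVABILITY

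We begin with direct sums. Their effect on quasimonotonicity was studied by Crouzeix & Hassouni [5]. Here no form of monotonicity is assumed.

**Theorem 4.1.** *Let $T$ be nonoscillating. Suppose that $T$ is of class $C^1$, or that $T$ is locally Lipschitz and $\dim Y<\infty$. Then the following are equivalent:*

(a) *Every $T^{(N)}$ is L-solvable.*

(b) *For every $N$, (LVVIP) for $T^{(N)}$ has a solution on every ellipse in $\Omega^N$.*

(c) *Some scalarization of $T$ is monotone or potential.*

*The implication* (b)⇒(c) *does not require $T$ to be nonoscillating.*

*Proof.* Condition (c) passes to direct sums, so it implies (a) by Lemma 2.4. Clearly (a) implies (b).

Suppose that (c) fails. For each finite-dimensional subspace $F$, consider the restriction of $T$ as a map $\Omega\cap F\to L(F,Y)$. It is differentiable almost everywhere. Let $A$ range over all derivatives of these restrictions.

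The finite sums of values $A(d,d)$ form a convex cone. If some $\lambda\in C^*\setminus\{0\}$ were nonnegative on it, mollification in each $F$ would show that $\lambda T$ is monotone. The finite sums of values $A(h,k)-A(k,h)$ form a subspace. If such a $\lambda$ annihilated it, $\lambda T$ would have integral zero around every triangle, and would be potential. By separation, there are derivatives $A_i$ at points $x_i$ and $\tilde A_j$ at points $z_j$, and $c,c'\in\operatorname{int}C$, with
$$\sum_iA_i(d_i,d_i)=-c,\qquad\sum_j\big(\tilde A_j(h_j,k_j)-\tilde A_j(k_j,h_j)\big)=c'.$$

Define $\mathbf x\in\Omega^N$ and $\mathbf v,\mathbf w\in X^N$ by listing the triples of their corresponding coordinates. For each $i$, each $j$ and each sign $\sigma=\pm1$, include
$$(x_i,\sigma d_i,0),\quad(x_i,0,\sigma d_i),\quad(z_j,\sigma\varepsilon h_j,\sigma\varepsilon k_j),\quad(z_j,\sigma\varepsilon k_j,-\sigma\varepsilon h_j),$$
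each triple being listed once. Because of the signs, $T^{(N)}(\mathbf x)$ vanishes on $\mathbf v$ and $\mathbf w$. Its derivative $\mathbf A$ on their span satisfies
$$\mathbf A(\mathbf v,\mathbf v)=\mathbf A(\mathbf w,\mathbf w)=-2c_\varepsilon,\qquad\mathbf A(\mathbf v,\mathbf w)=-\mathbf A(\mathbf w,\mathbf v)=2\varepsilon^2c',$$
where $c_\varepsilon=c-\varepsilon^2\sum_j(\tilde A_j(h_j,h_j)+\tilde A_j(k_j,k_j))$. Fix $\varepsilon>0$ with $c_\varepsilon\in\operatorname{int}C$.

Put $\varphi(p)=\mathbf x+r(p_1\mathbf v+p_2\mathbf w)$. As $r\to0$, the expressions in Lemma 3.1(b) and (c) are, uniformly in $p$,
$$-2r^2|p|^2(c_\varepsilon+o(1))\quad\text{and}\quad2r^2(\varepsilon^2c'+o(1)).$$
The set $\varphi(\Delta)$ is convex. By Lemma 3.1, there is no solution on this ellipse for small $r$. □

For a single copy of $T$, we can no longer add derivatives taken at different points. We replace the flat ellipse by the convex hull of a curved disc.

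**Theorem 4.2.** *Let $\dim Y=m<\infty$ and let $T$ be analytic. Suppose that, at some $x_0\in\Omega$, the form $\lambda DT(x_0)$ has negative index greater than $6m^3$ for every $\lambda\in C^*\setminus\{0\}$. Then the following are equivalent:*

(a) *$T+B$ is L-solvable for every $B\in L(X,Y)$.*

(b) *Some scalarization of $T$ is potential on $\Omega$.*

*Proof.* Lemma 2.4 gives (b)⇒(a). Suppose that (b) fails. We construct a problem without solution in five steps.

(i) *Normalization.* After a translation and the subtraction of a constant, we have $x_0=0$ and $T(0)=0$. Put $A=DT(0)$, and take $V$ and $c$ from Lemma 3.2. The set $\Lambda=\{\lambda\in C^*:\lambda c=1\}$ is compact and generates $C^*$.

For a subspace $F\subset X$, let $E(F)$ be the space of those $\lambda\in Y^*$ for which $\lambda DT(z)$ is symmetric on $F$ for all $z\in\Omega\cap F$. If $E(F)\ne E(X)$, adjoining one point and two directions to $F$ lowers $\dim E(F)$. Starting from $V$, we obtain $F\supset V$ with $\dim F\le4m+2$ and $E(F)=E(X)$. So the restriction of $T$ to $F$ has no potential scalarization.

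Since $\dim X\ge6m^3+1\ge5m+2$, there are bounded linear maps $\iota:Y\to X$ and $P:X\to Y$ with $P\iota=I$ and $P|_F=0$.

(ii) *The boundary curve.* Put $T_r(z)=T(rz)/r$. On each fixed bounded set, $T_r$ is defined for small $r>0$, and $T_r(z)-A(z,\cdot)$ is $O(r)$ in the $C^1$ norm.

Fix a unit vector $v\in V$, and let $\Sigma$ be the unit sphere of its orthogonal complement in $V$. Apply Lemma 3.3 to $T_r$ on $F$. We obtain $w\in\Sigma$ and a curve $\Gamma=\gamma_w+\zeta$ in $F$ with $\|\zeta\|_{C^2}<r$, such that the mean value $\kappa$ of
$$\tau(\theta)=\langle T_r(\Gamma(\theta)),\Gamma'(\theta)\rangle$$
lies in $\operatorname{int}C$. Since $A(\gamma_w,\gamma_w')=0$, we have $\|\tau\|_{C^1}=O(r)$. Hence
$$u(\theta)=\int_0^\theta(\kappa-\tau(s))\,ds$$
is periodic, and $\|u\|_{C^2}=O(r)$. These estimates and those below are uniform in $w$.

(iii) *The feasible set.* Fix a smooth function $\chi$ on $[0,1]$ with $\chi=0$ on $[0,\frac34]$ and $\chi(1)=1$. For $p\in\Delta$ with polar angle $\theta$, put
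$$\hat\zeta(p)=\chi(|p|)\zeta(\theta),\qquad\hat u(p)=\chi(|p|)u(\theta),\qquad g(p)=\tfrac18\big(|p|^2-\tfrac14\big)_+^3.$$
The function $g$ is convex and of class $C^2$. Its Hessian is positive definite for $|p|>\frac12$, and $0\le g'(p)p\le\frac12|p|^2$ on $\Delta$.

With $Lp=p_1v+p_2w$ and $0<\varepsilon\le r$, define
$$\varphi(p)=Lp+\hat\zeta(p)+\varepsilon\iota\big(\hat u(p)+g(p)c\big),\qquad K=\operatorname{co}\varphi(\Delta),\qquad S=T_r+\varepsilon^{-1}P.$$
The sets $K$ are finite-dimensional, compact and uniformly bounded. Note that $\varphi=L$ for $|p|\le\frac12$, and that $\varepsilon^{-1}P\varphi=\hat u+gc$.

(iv) *Every solution $y$ of (VVIP) for $S$ on $K$ lies in $\varphi(\Delta)$.* By separation, there is $\lambda\in\Lambda$ such that $y$ minimizes the linear functional $\lambda S(y)$ on $K$. Consider
$$f(p)=\langle\lambda S(y),\varphi(p)\rangle=\langle\lambda T_r(y),Lp\rangle+\big(1+\varepsilon\langle\lambda T_r(y),\iota c\rangle\big)g(p)+\rho(p),$$
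where $\rho=\langle\lambda T_r(y),\hat\zeta+\varepsilon\iota\hat u\rangle+\lambda\hat u$. The function $\rho$ vanishes for $|p|\le\frac34$, and is $O(r)$ in $C^2$, uniformly in $y$ and $\lambda$. So for small $r$, the function $f$ is convex and has positive definite Hessian for $|p|>\frac12$.

It follows that the set $M$ of minimizers of $f$ on $\Delta$ is either a point or a convex subset of $\{|p|\le\frac12\}$. In both cases $\varphi(M)$ is convex. Thus $y\in\operatorname{co}\varphi(M)=\varphi(M)$.

(v) *The sign conditions.* For $|p|\le\frac12$,
$$\langle S(\varphi(p)),\varphi'(p)p\rangle=\langle T_r(Lp),Lp\rangle=-|p|^2(c+O(r)).$$
For $\frac12\le|p|\le1$,
$$\langle S(\varphi(p)),\varphi'(p)p\rangle=-\big(|p|^2-g'(p)p\big)c+O(r).$$
Fix $r$ so small that (iv) applies and these vectors lie in $-\operatorname{int}C$ for $p\ne0$. This also fixes $\kappa$. For $|p|=1$,
$$\langle S(\varphi(p)),\varphi'(p)Jp\rangle=\tau(\theta)+u'(\theta)+O(\varepsilon)=\kappa+O(\varepsilon),$$
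which lies in $\operatorname{int}C$ for small $\varepsilon$. By Lemma 3.1, (LVVIP) for $S$ has no solution on $K$. Equivalently, (LVVIP) for $T+(r/\varepsilon)P$ has no solution on $rK$. □

**Example 4.3.** For odd $m=2n+1\ge5$, the threshold $6m^3$ cannot be replaced by $n-\sqrt{2n}$.

Regard $X=\mathbb C^n$ and $Y=\mathbb C^n\times\mathbb R$ as real spaces. Let $q$ be a generic $n$-tuple of complex quadratic forms on $X$. Its only zero is $0$. Symmetric matrices of corank at least $s$ have codimension $s(s+1)/2$, so every nontrivial combination of these forms has rank greater than $n-\sqrt{2n}$.

Choose a real bilinear map $A$ with $A(h,h)=(q(h),-|h|^2)$, such that the $m$ components of its skew part are linearly independent. Put $T(x)=A(x,\cdot)$ and $C=\{(z,t):|z|\le\delta t\}$, where $0<\delta<\min_{|h|=1}|q(h)|$. No scalarization is potential. The derivative of each has negative index greater than $n-\sqrt{2n}$, since the real part of a complex quadratic form of rank $k$ has $k$ negative squares.

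Nevertheless, every $T+B$ is L-solvable. Let $y$ solve (VVIP) for its last component, and let $d\in K-y$. Then $\langle T(y)+B,d\rangle$ either lies outside the closed set $-C$ or is zero. In the latter case, its value at $y+td$ is $tA(d,d)\notin-\operatorname{int}C$.

For one criterion, the index assumption can be removed.

**Theorem 4.4.** *Let $X=\mathbb R^n$ and $Y=\mathbb R$, and let $T$ be analytic. Then the following are equivalent:*

(a) *On each nonempty compact convex $K\subset\Omega$, (LVVIP) for $T+B$ has a solution for almost every $B$.*

(b) *On each ellipse in $\Omega$, it has a solution for a dense set of $B$.*

(c) *$T$ is potential, or $DT(x)$ satisfies (RS) for every $x\in\Omega$.*

*Proof.* (a)⇒(b) is clear.

(b)⇒(c) By Lemma 3.4 applied to $T-T(x)$, no $DT(x)$ has a twisted plane. If $T$ is not potential, then $DT(x)$ is nonsymmetric on a dense set. Lemma 3.5 and continuity give (RS) everywhere.

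(c)⇒(a) By Lemma 2.4, we may assume (RS). We first prove the following claim.

*If $A(h,k)=Mh\cdot k$ satisfies (RS), $A(d,d)<0$, and $P$ is symmetric with $0\le P\le I$ and $Pd=d$, then $\det(MP+I-P)\le0$.*

By approximation we may take $P$ invertible. The determinant then has the sign of $\det(M+H)$, where $H=P^{-1}-I\ge0$ and $Hd=0$. By (RS), $A$ is positive semidefinite on $W=\{e:A(d,e)=0\}$. The form of $M+H$ is block triangular on $\mathbb Rd\oplus W$. Its first block is negative. Its second block is positive semidefinite, and so has nonnegative determinant. This proves the claim.

Let $\pi$ be the metric projection onto $K$, and consider the normal map of Robinson [18],
$$F(z)=T(\pi z)+z-\pi z.$$
It is Lipschitz and differs from the identity by a bounded map, so it has degree one. For almost every $B$, the projection $\pi$ is differentiable at all points of $F^{-1}(-B)$, and the signs of $\det F'$ at these points sum to one. This is the degree formula for Lipschitz maps, see Fonseca & Gangbo [6]. Choose $z\in F^{-1}(-B)$ with $\det F'(z)>0$. Put $y=\pi z$ and $P=\pi'(z)$. Since $\pi$ is the nonexpansive gradient of a convex function, $P$ is symmetric and $0\le P\le I$.

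For $d\in K-y$ we have $\langle T(y)+B,d\rangle=(y-z)\cdot d\ge0$. Only the case of equality needs attention. In that case $\pi(z+td)=y+td$ for $0\le t\le1$, so $Pd=d$. For small $t\geq0$, continuity gives $\det(T'(y+td)P+I-P)>0$. By the claim, $DT(y+td)(d,d)\ge0$. Integrating, we see that $y$ solves (LVVIP). □

**Theorem 4.5.** *Let $Y=\mathbb R$.*

(1) *Let $T$ be analytic, with $DT$ of rank at least three at some point. Then $T+B$ is L-solvable for all $B\in X^*$ if and only if $T$ is monotone or potential.*

(2) *Let $A$ be a bounded bilinear form on $X$. Then $x\mapsto A(x,\cdot)+B$ is L-solvable on $X$ for all $B\in X^*$ if and only if $A$ is symmetric, is positive semidefinite, or has the form (3.1) with $a,b>0$.*

*Proof.* (1) Sufficiency is Lemma 2.4. Conversely, if $T$ is not potential, then $DT$ is nonsymmetric and of rank at least three on a dense set. By Lemmas 3.4 and 3.5 it is positive semidefinite there, and hence everywhere.

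(2) For necessity, the same lemmas leave only the case $A=u\otimes v$ to be excluded. In a plane with coordinates $(u,v)$, let $K$ be the parallelogram with vertices $\pm(1,2)$ and $\pm(0,1)$, and take $B=0$. A solution with $u>0$ would minimize $v$ on $K$, and one with $u<0$ would maximize it. Both are impossible. At a point with $u=0$, one of the directions $\pm(1,-1)$ is feasible, and it violates (LVVIP).

For sufficiency, only (3.1) remains. Put $\ell=u-v$, $\alpha=(a+b)/2$ and $|h|_0^2=u(h)^2+v(h)^2$. Then $A(h,h)+\alpha\ell(h)^2=\alpha|h|_0^2$. For $s\in\mathbb R$, let $x_s$ solve (VVIP) on $K$ for
$$x\mapsto A(x,\cdot)+B+\alpha(\ell(x)-s)\ell.$$
Adding the inequalities for two solutions shows that $(u(x_s),v(x_s))$ is uniquely determined and Lipschitz in $s$. So $\mu(s)=\alpha(s-\ell(x_s))$ is continuous, and tends to $\pm\infty$ as $s\to\pm\infty$. Put $s_0=\sup\{s:\mu(s)<0\}$ and $y=x_{s_0}$. Then $\mu(s_0)=0$, and $y$ solves the original (VVIP).

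If $y$ does not solve (LVVIP), there is $d\in K-y$ with $A(y,d)+Bd=0$ and $A(d,d)<0$. In particular $\ell(d)\ne0$. By the choice of $s_0$, there is a sequence $s\to s_0$ with $(s-s_0)\ell(d)>0$ and $\mu(s)\ell(d)\ge0$. Changing the signs of $\ell,s,\mu$ if necessary, assume that $\ell(d)>0$. For $k=x_s-y$, the variational inequalities at $x_s$ and $y$ give
$$A(k,td-k)\ge\mu(s)\,\ell(td-k)\qquad(0\le t\le1).\tag{4.1}$$
Taking $t=0$, we get $|k|_0^2\le(s-s_0)\ell(k)$. If $\ell(k)=0$, then $|k|_0=0$ and $\mu(s)>0$, which contradicts (4.1) at $t=1$. Hence $\ell(k)>0$.

Work modulo $\ker u\cap\ker v$. Along a subsequence, $k/|k|_0\to\beta d+e$ with $\beta\ge0$ and $\ell(e)=0$. Using $t=1$ and $t=\ell(k)/\ell(d)$ in (4.1), we obtain
$$A(\beta d+e,d)\ge0,\qquad A(\beta d+e,e)\le0.$$
The first inequality gives $e\ne0$, so $A(e,e)>0$. The second then gives $\beta>0$. Together they yield $A(d,d)A(e,e)-A(d,e)A(e,d)\ge0$. But this number equals $-ab\,(u(d)v(e)-u(e)v(d))^2<0$. □

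In [14] the cone may move, and the inequality at a point $w$ of the segment uses $C(w)$. For moving half-spaces $C(w)=\{z:\lambda(w)z\ge0\}$, this is the scalar (LVVIP) for the mapping $w\mapsto\lambda(w)T(w)$. The next theorem, which involves no perturbations, can be applied to that mapping.

We use the theorem of Haefliger [8]: a real analytic foliation of codimension one has no null-homotopic closed transversal.

**Theorem 4.6.** *Let $T:\Omega\to X^*$ be analytic and nowhere zero. Suppose that, at some point $x$, the restriction of $DT(x)$ to $\ker T(x)$ has rank at least three. Then $T$ is L-solvable if and only if it is pseudomonotone or integrable.*

*Proof.* Suppose that $T$ is L-solvable and not integrable. Let $A_x$ be the restriction of $DT(x)$ to $\ker T(x)$. If $h\in\ker T(x_0)$ and $\langle T(x_0),e\rangle=1$, then
$$x\mapsto\langle T(x),e\rangle h-\langle T(x),h\rangle e$$
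is an analytic section of $\ker T$ with value $h$ at $x_0$. It follows that $A_x$ is nonsymmetric and of rank at least three on a dense set. By Lemmas 3.4 and 3.5 and continuity, every $A_x$ is positive semidefinite.

Pseudomonotonicity now follows as in Crouzeix & Ferland [4]. Along a segment, put $\psi(t)=\langle T(y+td),d\rangle$, and choose bounded $e(t)$ with $\langle T(y+td),e(t)\rangle=1$. Since $d-\psi(t)e(t)\in\ker T(y+td)$, we have $\psi'\ge-M|\psi|$ for a constant $M$. Hence $\psi(0)\ge0$ implies $\psi(1)\ge0$.

Conversely, by Lemma 2.4 we may assume that $T$ is integrable. Write $x\succ z$ if there is a polygonal path $\gamma$ in $\Omega$ from $z$ to $x$ with $\langle T(\gamma),\gamma'\rangle>0$ on every closed edge. This relation is transitive, and each set $\{x:x\succ z\}$ is open.

It is also irreflexive. A closed path of this kind lies in a convex open part of a finite-dimensional subspace, of dimension at least three, on which the restriction of $T$ has no zero. There $\ker T$ defines an analytic foliation. Rounding the corners and perturbing the path gives a null-homotopic closed transversal, contrary to Haefliger's theorem.

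By compactness, $K$ contains a point $y$ such that $y\succ z$ for no $z\in K$, since otherwise a finite subcover would produce a cycle. If $y$ does not solve (LVVIP), analyticity gives $d\in K-y$ with $\langle T(y+td),d\rangle<0$ for all small $t>0$. Take a finite-dimensional subspace containing $y$ and $d$ on which $T(y)\neq0$. In a foliation box around $y$, write $T=\nu\,df$, where $\nu>0$ and $f$ is the last coordinate. Then $f(y+td)<f(y)$ for small $t>0$. Join these points by the segment in the box coordinates, and inscribe a fine polygon. This gives $y\succ y+td$, a contradiction. □

The rank assumptions cannot be lowered to two. By Theorem 4.5(2), the mapping $T(x)=(2x_2,x_1,1)$ on $\mathbb R^3$ is L-solvable, as are all its constant perturbations. It is neither pseudomonotone nor integrable.

**Example 4.7.** Let $X=Y=\mathbb R^3$, let $T(x)$ be the identity for all $x$, and let $K$ be the unit disc in the plane $x_3=0$. Put $\xi(x)=(-x_1-x_2,\ x_1-x_2,\ 1)$. Let $\eta(0)=\frac12$ and $\eta(x)=\frac12|x|$ for $x\neq0$, and define
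$$C(x)=\{z:\xi(x)\cdot z\ge\eta(x)|z|\}.$$
These cones are closed, convex, pointed and solid. Since $\eta$ is upper semicontinuous, $x\mapsto Y\setminus(-\operatorname{int}C(x))$ has closed graph. The constant mapping $T$ is hemicontinuous and satisfies all the pseudomonotonicity conditions of [14].

For $x\in K\setminus\{0\}$ we have $\xi(x)\cdot x=-|x|^2$, so the outward radial direction lies in $-\operatorname{int}C(x)$. On the unit circle, so does the clockwise tangent. As in Lemma 3.1, the segmentwise problem has no solution, although $0$ solves the ordinary problem. Thus the segmentwise conclusions of [14, Theorems 4.3 and 4.4] need an additional hypothesis.
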